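# ONE SCHWARZ SWEEP PER LOAD STEP: SHARP RATES FOR AN ABSTRACT NON-SMOOTH EVOLUTION AND AN APPLICATION TO PERFECT PLASTICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse the Schwarz iteration together with the time stepping, for a sweeping process in the intersection of two convex sets under a load of class $W^{2,1}$. If the velocity and the multiplier coupling the sets are bounded, one sweep in each of $N$ steps, with a damped predictor and an averaged load, has error $O(N^{-2/3})$. If the constraints meet at an angle with sine at least $\kappa^{-1/2}$, first order is attained. For translated sets we determine the minimax error over all deterministic methods that use $N$ projections; the rates $N^{-2/3}$ and $\sqrt\kappa/N$ are both optimal. For a clamped von Mises body under a safe load, one overlapping Schwarz sweep per step gives the stresses with order $2/3$ in two dimensions, uniformly in the mesh and in the hardening modulus, perfect plasticity included. In three-dimensional perfect plasticity without space discretization a logarithm is lost. With positive hardening, a fixed number of sweeps per step gives first order.

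## 1. Introduction

Extending the variational argument of Lions [L], Carstensen [Ca] showed that the Schwarz method solves one increment of elastoplasticity at a mesh-independent linear rate. His theorem needs hardening, and he sets perfect plasticity aside explicitly. Later work, such as the multigrid solver of Sander [Sa] and the sharp contraction identity of Park [P], also treats a single minimization problem. In plasticity, however, the quantity sought is the response to a whole loading history. We therefore ask how many subdomain solves the *evolution* costs, and what remains when the hardening vanishes.

With exactly solved steps, the backward Euler scheme has first order for convex gradient flows [R, NSV] and for rate-independent problems with a coercive quadratic energy [Ba], without smoothness of the solution. Less is known when a step is replaced by one pass through the subproblems. Lions and Mercier [LM] proved that such splittings converge for maximal monotone evolutions, and Eisenmann and Hansen [EH1, EH2] proved convergence of domain decomposition schemes for degenerate parabolic equations. The error estimates known to us either stop at order $1/2$ or need additional regularity of the solution or of one operator (see, e.g., [HS]).

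Our main point is that the iteration need not converge within any step, provided that a suitable fraction of the coupling multiplier is passed on to the next step. This raises the order from $1/2$ to $2/3$ without any hardening. We also prove that, in the abstract class of problems, no deterministic method built from the same two projections does better.

The hypotheses and the three general theorems are stated in §2. The upper bounds are proved in §3 and the lower bound in §4. Elastoplasticity is put into this framework in §5, and §6 verifies the hypotheses for domain decompositions.

## 2. General result

Let $\mathcal H$ be a separable Hilbert space with scalar product $(\cdot,\cdot)$, and let $B$ be a separable reflexive Banach space of loads with duality pairing $\langle\cdot,\cdot\rangle$. Let $\mathcal K_1,\mathcal K_2\subset\mathcal H\times B$ be closed convex sets containing $(0,0)$, and put
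$$K_j(c):=\{\rho:(\rho,c)\in\mathcal K_j\},\qquad K(c):=K_1(c)\cap K_2(c).$$
The load $b\in W^{2,1}(0,T;B)$ satisfies $b(0)=0$. A *solution* consists of a Lipschitz continuous stress $\sigma:[0,T]\to\mathcal H$ and a velocity $v\in L^\infty(0,T;B^*)$ such that $\sigma(0)=0$, $\sigma(t)\in K(b(t))$ and, for almost every $t$,
$$R_t(\rho,c):=\langle v(t),c-b(t)\rangle-(\dot\sigma(t),\rho-\sigma(t))\le0\qquad(c\in B,\ \rho\in K(c)).\tag{2.1}$$
For $c=b(t)$ this is Moreau's sweeping process [M], which determines $\sigma$ uniquely. We assume that a solution exists and set
$$\beta:=\|\dot b(0)\|+\int_0^T\|\ddot b\|\,dt,\qquad S:=\big(\beta\,\|v\|_{L^\infty(0,T;B^*)}\big)^{1/2}.$$

We consider two hypotheses on the decomposition. The first, a *bounded coupling*, requires constants $\Lambda,\eta\ge0$ such that for almost every $t$
$$R_t(\rho_1,c)\le\Lambda\|\rho_1-\rho_2\|+\eta\qquad(c\in B,\ \rho_j\in K_j(c)).\tag{2.2}$$
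For $\eta=0$ this says that the constraint $\rho_1=\rho_2$ has a multiplier of norm at most $\Lambda$. The second, a *positive angle*, models kinematic hardening. It requires closed subspaces $Y_1,Y_2\subset\mathcal H$ and $\kappa\ge1$ with
$$K_j(c)+Y_j^\perp=K_j(c),\qquad\|y_j\|^2\le\kappa\|y_1+y_2\|^2\qquad(c\in B,\ y_j\in Y_j,\ j=1,2).\tag{2.3}$$

Extend $\sigma$, $v$ and $b$ by zero to $t<0$. Let $\tau:=T/N$ and $t_n:=n\tau$. For an integer $m\ge1$ define the averaged load
$$b_n:=\frac1{m\tau}\int_{t_n-m\tau}^{t_n}b\,dt.\tag{2.4}$$

**Algorithm 2.1.** *Given $m\ge1$ and $\theta\in[0,1]$, set $\sigma_0=\mu_0=0$ and compute, for $n=1,\dots,N$,*
$$\rho_n:=\operatorname{proj}_{K_1(b_n)}(\sigma_{n-1}-\theta\mu_{n-1}),\qquad\sigma_n:=\operatorname{proj}_{K_2(b_n)}(\rho_n+\theta\mu_{n-1}),$$
$$\mu_n:=\rho_n+\theta\mu_{n-1}-\sigma_n.$$

*Remark 2.1.* Let $h_j$ be the support function of $K_j(b_n)$. The dual of a backward Euler step is the minimization of
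$$\tfrac12\|\sigma_{n-1}-\nu-\mu\|^2+h_1(\nu)+h_2(\mu).\tag{2.5}$$
The non-smooth part is additive, as in [Ca], but the quadratic part need not be elliptic. Algorithm 2.1 performs one alternating sweep for (2.5), started from $\mu=\theta\mu_{n-1}$. The case $\theta=0$ consists of alternating projections, and $\theta=1$ is the Douglas–Rachford scheme of [LM].

**Theorem 2.1.** (a) *Assume (2.2) and let $\theta=1-1/m$. Then*
$$\max_n\|\sigma_n-\sigma(t_n)\|\le\frac{5STm}{N}+\frac{3\Lambda T}{\sqrt{mN}}+\sqrt{2T\eta}.$$
*For $m=\lceil N^{1/3}\rceil$ this is at most $(10S+3\Lambda)\,T\,N^{-2/3}+\sqrt{2T\eta}$.*

(b) *Assume (2.3) and let $m=\theta=1$. Then $\max_n\|\sigma_n-\sigma(t_n)\|\le8\kappa S\tau$.*

*Remark 2.2.* For $m=1$ and $\theta=0$, part (a) gives order $1/2$, and this is sharp. Let $K_j(c)=c+C_j$, where $C_1,C_2\subset\mathbb R^2$ are lines through $0$ whose angle has sine $N^{-1/2}$. Let $T=1$ and $b(t)=tg$ with $g\in C_2$, $|g|=N^{-1/2}$. Then $\sigma=b$ and $S,\Lambda\le1$. The lag $x_n=|b_n-\sigma_n|$ obeys $x_n=(1-1/N)(x_{n-1}+|b_n-b_{n-1}|)$, so $x_N$ has exact order $N^{-1/2}$.

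The next result applies to any linearly convergent solver. Let $m=1$, let $\psi$ be the support function of $\mathcal K_1\cap\mathcal K_2$, and define the incremental energy
$$f_n(x):=\tfrac12\|\sigma_{n-1}-e\|^2-\langle u,b_n\rangle+\psi(x),\qquad x=(e,u)\in\mathcal H\times B^*.$$

**Theorem 2.2.** *Assume that $\|u\|\le C_0\|e\|$ whenever $\psi(e,u)<\infty$. Let $x_0=0$ and $\sigma_0=0$. For $n\ge1$ let $x_n=(e_n,u_n)$ satisfy*
$$f_n(x_n)-\min f_n\le\tfrac1{16}\big(f_n(x_{n-1})-\min f_n\big),\tag{2.6}$$
*and set $\sigma_n:=\sigma_{n-1}-e_n$. Then $\max_n\|\sigma_n-\sigma(t_n)\|\le10\,C_0\beta\tau$.*

To state optimality, let $\mathcal P(\Lambda,\kappa)$ be the class of problems with
$$T=1,\qquad\mathcal H=B=\ell^2,\qquad K_j(c)=c+C_j,\qquad b(t)=tg,\qquad\|g\|\le1,$$
which satisfy (2.2) with $\eta=0$, and (2.3). For $\kappa=\infty$ the latter condition is omitted. In this class the solution exists by [M], with $v=\dot\sigma$ and $\|\dot\sigma\|\le1$. Hence $S\le1$.

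A *method with $N$ calls* is any deterministic procedure which knows $g,\Lambda,\kappa$, evaluates $\operatorname{proj}_{C_1}$ or $\operatorname{proj}_{C_2}$ at $N$ adaptively chosen points, and returns an approximation of $\sigma(1)$. It need not proceed by time steps. Let $E_N(\Lambda,\kappa)$ be the infimum, over these methods, of the worst error on $\mathcal P(\Lambda,\kappa)$.

**Theorem 2.3.** *There are absolute constants $c_*,c^*>0$ such that, for $N\ge1$, $\Lambda\ge2$ and $2\le\kappa\le\infty$,*
$$c_*\,\epsilon\le E_N(\Lambda,\kappa)\le c^*\epsilon,\qquad\epsilon:=\min\Big\{1,\ \frac{\sqrt\kappa}N,\ \Big(\frac\Lambda N\Big)^{2/3}\Big\}.$$

## 3. Proofs of the upper bounds

We compare the iterates with a time average of the solution. Averaging makes the coupling multiplier vary slowly. The defect which it causes in (2.1) involves only $\sigma$, $v$ and $b$, and is of second order. This second-order cancellation is related to the arguments in [R, NSV, FS].

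### 3.1. Averaging

Put $G(s,r):=-R_s(\sigma(r),b(r))$. By (2.1), $G\ge0$ for $s,r\le T$; note that $R_s=0$ for $s<0$.

**Lemma 3.1.** *For $h>0$ and $t\le T$,*
$$\tfrac12\|\sigma(t)-\sigma(t-h)\|^2+\int_{-\infty}^t\big(G(s,s-h)+G(s-h,s)\big)\,ds\le2S^2h^2.$$
*In particular $\|\dot\sigma\|\le2S$.*

*Proof.* The integrand equals
$$\langle v(s)-v(s-h),b(s)-b(s-h)\rangle-\tfrac12\tfrac d{ds}\|\sigma(s)-\sigma(s-h)\|^2.$$
So the left-hand side is
$$\int_{t-h}^t\langle v(s),b(s)-b(s-h)\rangle\,ds-\int_{-\infty}^{t-h}\langle v(s),b(s+h)-2b(s)+b(s-h)\rangle\,ds.$$
The supremum and the total variation of $\dot b$ on $(-\infty,T]$ are at most $\beta$. Hence each integral is bounded in modulus by $S^2h^2$. □

Let $P:=m\tau$, and let $\bar\sigma_n$ be the mean of $\sigma$ over $[t_n-P,t_n]$. By convexity $\bar\sigma_n\in K(b_n)$, so Algorithm 2.1 is well defined. By Lemma 3.1,
$$\|\bar\sigma_n-\sigma(t_n)\|\le SP.\tag{3.1}$$
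Let $\phi_i$ be the hat function of height one on $[t_{i-2},t_i]$, and let $\chi_n:=m^{-1}\sum_{i=n-m+1}^n\phi_i$. Define
$$d_n:=\bar\sigma_n-\bar\sigma_{n-1}=\int\chi_n\dot\sigma\,ds,\qquad v_n:=\int\chi_nv\,ds,\qquad\varepsilon_n:=-\int\chi_nR_s(\bar\sigma_n,b_n)\,ds.$$
Since $R_s$ is affine,
$$\int\chi_nR_s(\rho,c)\,ds=\langle v_n,c-b_n\rangle-(d_n,\rho-\bar\sigma_n)-\varepsilon_n,\tag{3.2}$$
and $\varepsilon_n=P^{-1}\int\int_{t_n-P}^{t_n}\chi_n(s)G(s,r)\,dr\,ds\ge0$. In this integral $|s-r|\le2P$. Since $\sum_n\chi_n\le1$ and $G\ge0$, Lemma 3.1 yields
$$\sum_{n=1}^N\varepsilon_n\le\frac1P\int_0^{2P}2S^2h^2\,dh\le6S^2P^2.\tag{3.3}$$

For $m=1$ the differences $\Delta b_n:=b_n-b_{n-1}$ satisfy $\|\Delta b_n\|\le\tau\beta$ and $\sum_n\|\Delta b_{n+1}-\Delta b_n\|\le\tau\beta$. Summation by parts gives, for any $w_i\in B^*$ with $w_0=0$,
$$\sum_{i=1}^n\langle w_i-w_{i-1},\Delta b_i\rangle\le2\tau\beta\max_i\|w_i\|.\tag{3.4}$$
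In what follows, $s_n:=\sigma_n-\bar\sigma_n$.

### 3.2. Proof of Theorem 2.1

Suppose first that $\lambda_0=0,\lambda_1,\dots,\lambda_N\in\mathcal H$ satisfy
$$-(d_n,\varrho_1-\bar\sigma_n)\le(\lambda_n,\varrho_1-\varrho_2)+\varepsilon_n+\tau\eta\qquad(\varrho_j\in K_j(b_n)).\tag{3.5}$$
The vector $\nu_n:=\sigma_{n-1}-\theta\mu_{n-1}-\rho_n$ is an outer normal to $K_1(b_n)$ at $\rho_n$, and $\mu_n$ is an outer normal to $K_2(b_n)$ at $\sigma_n$. Set
$$k_n:=\nu_n+d_n+\lambda_n,\quad l_n:=\mu_n-\lambda_n,\quad z_n:=k_n+\theta l_{n-1},\quad r_n:=\lambda_n-\theta\lambda_{n-1}.$$
Test both normality relations with $\bar\sigma_n$ and use (3.5) with $(\varrho_1,\varrho_2)=(\rho_n,\sigma_n)$. This gives
$$(k_n,\rho_n-\bar\sigma_n)+(l_n,s_n)\ge-\varepsilon_n-\tau\eta.$$
The definitions imply
$$s_n+l_n=s_{n-1}-k_n,\qquad\rho_n-\bar\sigma_n=s_{n-1}-z_n+r_n.$$
We square the first identity, insert the second into the inequality, and use $\|k_n-z_n\|=\theta\|l_{n-1}\|$. The result is
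$$\|s_n\|^2+\|l_n\|^2+\|z_n\|^2\le\|s_{n-1}\|^2+\theta^2\|l_{n-1}\|^2+2(k_n,r_n)+2\varepsilon_n+2\tau\eta.\tag{3.6}$$

(a) Consider
$$\int\phi_iR_s(\varrho_1,c)\,ds-(\lambda,\varrho_1-\varrho_2).$$
This is affine in $\lambda$ on the weakly compact ball $\|\lambda\|\le\tau\Lambda$. It is also affine on the convex set of triples $(\varrho_1,\varrho_2,c)$ with $\varrho_j\in K_j(c)$. By (2.2), its minimum over $\lambda$ is at most $\tau\eta$ for each triple. The minimax theorem [F] provides one element $\lambda^i$ of the ball which achieves this bound for all triples. For $i\le0$ take $\lambda^i=0$.

By (3.2), the averages $\lambda_n:=m^{-1}\sum_{i=n-m+1}^n\lambda^i$ satisfy (3.5). Moreover,
$$r_n=m^{-1}(\lambda^n-\lambda^{n-m}+\lambda_{n-1}),\qquad\|r_n\|\le3\tau\Lambda/m.$$
Since $k_n=z_n-\theta l_{n-1}$, Young's inequality gives
$$2(k_n,r_n)\le\|z_n\|^2+(1-\theta^2)\|l_{n-1}\|^2+(1-\theta^2)^{-1}\|r_n\|^2,$$
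where $1-\theta^2\ge1/m$. Summing (3.6) and using (3.3), we obtain
$$\|s_n\|^2\le12S^2P^2+9N\tau^2\Lambda^2/m+2T\eta.$$
Together with (3.1) this proves (a).

(b) By (2.3), the sum $Y_1+Y_2$ is direct and closed. Let $\Pi$ be the projection onto $Y_2$ with kernel $Y_1+(Y_1+Y_2)^\perp$. Then $\|\Pi\|\le\sqrt\kappa$. For $\varrho_j\in K_j(c)$, the vector
$$\varrho:=\varrho_1-\Pi^*(\varrho_1-\varrho_2)\tag{3.7}$$
satisfies $\varrho-\varrho_j\perp Y_j$ for $j=1,2$, so $\varrho\in K(c)$. Thus (2.1) gives $R_t(\varrho_1,c)\le-(\Pi\dot\sigma,\varrho_1-\varrho_2)$, and (3.5) holds with $\lambda_n=-\Pi d_n$ and $\eta=0$.

By (2.3), $\nu_n\in Y_1$, $\mu_n\in Y_2$ and $\dot\sigma\in Y_1+Y_2$. Hence $k_n\in Y_1$, $l_n\in Y_2$ and $\|k_n\|\le\sqrt\kappa\|z_n\|$. It follows that
$$2(k_n,r_n)\le\|z_n\|^2+\kappa^2\|d_n-d_{n-1}\|^2.$$
The expression (3.2) is non-positive for $\rho\in K(c)$. Use this with index $n$ at $(\bar\sigma_{n-1},b_{n-1})$ and with index $n-1$ at $(\bar\sigma_n,b_n)$, and add:
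$$(d_n-d_{n-1},d_n)\le\varepsilon_n+\varepsilon_{n-1}+\langle v_n-v_{n-1},\Delta b_n\rangle.$$
By (3.3) and (3.4), $\frac12\sum_n\|d_n-d_{n-1}\|^2\le14S^2\tau^2$. Now (3.6) gives $\|s_n\|^2\le40\kappa^2S^2\tau^2$, and (3.1) proves (b). □

*Remark 3.1.* For exact steps $\sigma_n=\operatorname{proj}_{K(b_n)}\sigma_{n-1}$ with $m=1$, (3.2) gives $(s_n-s_{n-1},s_n)\le\varepsilon_n$, and hence an error of at most $5S\tau$. The drop from order $1$ to $2/3$ is therefore caused by the decomposition.

### 3.3. Proof of Theorem 2.2

The assumption makes $f_n$ coercive, so it has a minimizer $(e_n^*,u_n^*)$, and
$$f_n(x)-\min f_n\ge\tfrac12\|e-e_n^*\|^2.$$
Put $a_n:=f_n(x_{n-1})-\min f_n$. With $\sigma_{-1}:=0$, the point $x_0=0$ minimizes $f_0$, and we set $a_0:=0$.

Up to a constant, $f_n(x)=\frac12\|\sigma_{n-1}-e-\bar\sigma_n\|^2+\Psi_n(x)$, where
$$\Psi_n(x):=\psi(x)-(e,\bar\sigma_n)-\langle u,b_n\rangle\ge0.$$
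By (2.1) and (3.2), $\Psi_n(-d_n,v_n)\le\varepsilon_n$. Comparing $x_n$ with $(-d_n,v_n)$ in (2.6) gives
$$\tfrac12\|s_n\|^2\le\tfrac12\|s_{n-1}\|^2+\varepsilon_n+a_n/16.\tag{3.8}$$

It remains to sum the $a_n$. Up to a constant, $(f_n-f_{n-1})(x)=(e_{n-1},e)-\langle u,\Delta b_n\rangle$. Therefore
$$\begin{aligned}\tfrac{15}{16}a_n&\le f_n(x_{n-1})-f_n(x_n)\\&\le\tfrac1{16}a_{n-1}-\tfrac12\|e_n-e_{n-1}^*\|^2+\tfrac12\|e_n-e_{n-1}\|^2\\&\qquad+\tfrac12\|e_{n-1}\|^2-\tfrac12\|e_n\|^2+\langle u_n-u_{n-1},\Delta b_n\rangle.\end{aligned}$$
The second and third terms on the right add up to at most
$$\|e_n-e_{n-1}\|\,\|e_{n-1}-e_{n-1}^*\|\le\tfrac54\sqrt{2a_n}\cdot\tfrac14\sqrt{2a_{n-1}}\le\tfrac5{16}(a_n+a_{n-1}).$$
Summation and (3.4) yield, for every $n$,
$$\tfrac14\sum_{i\le n}a_i+\tfrac12\|e_n\|^2\le2C_0\beta\tau\max_i\|e_i\|.$$
Hence $\max_i\|e_i\|\le4C_0\beta\tau$ and $\sum_ia_i\le32(C_0\beta\tau)^2$.

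Finally, $\psi(-\dot\sigma,v)<\infty$ by (2.1). Thus $\|v\|\le2C_0S$ and $S\le2C_0\beta$. Now (3.8) and (3.3) give $\|s_n\|^2\le52(C_0\beta\tau)^2$, and (3.1) completes the proof. □

### 3.4. The upper bound in Theorem 2.3

The output $0$ has error at most $1$. This also covers the values of $N$ which are too small for one step of the methods below. Theorem 2.1(a), with $\lfloor N/2\rfloor$ steps and $m=\lceil(N\Lambda^2)^{1/3}\rceil$, gives the error $O((\Lambda/N)^{2/3})$.

For $\kappa<\infty$ we use Theorem 2.2. Here $\psi(e,u)<\infty$ forces $u=-e\in Y_1+Y_2$, so $C_0=1$. By (3.7), the support function of $K(b_n)$ at $e=\nu+\mu$, with $\nu\in Y_1$ and $\mu\in Y_2$, is $h_1(\nu)+h_2(\mu)$. So $f_n$ is the functional (2.5).

As in [CP], we minimize over $\nu$. What remains is $h_2(\mu)$ plus a convex function with the $1$-Lipschitz gradient $-\operatorname{proj}_{K_1(b_n)}(\sigma_{n-1}-\mu)$. For such a sum, $k$ accelerated proximal gradient steps leave an energy error of at most $2\|\mu^0-\mu^*\|^2/(k+1)^2$ [BT, Theorem 4.4]. With the initial value $\mu^0=\Pi e_{n-1}$ this is at most $4\kappa a_n/(k+1)^2$.

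Hence $k=\lceil8\sqrt\kappa\rceil$ gives (2.6) at the cost of $2k+1$ projections per step. Taking $\lfloor N/(2k+1)\rfloor$ steps gives the error $O(\sqrt\kappa/N)$. □

## 4. Proof of the lower bound

We use the adaptive rotations of Nemirovsky and Yudin [NY], and a chain of unknowns whose odd and even links belong to different subproblems, as in [AS, WS]. A single chain would give only the order $1/N$. We therefore use $M$ chains of length $L$. A clock variable activates them one after another and prevents any projection from advancing more than two of them.

### 4.1. The chains

Let $\delta:=10^{-4}$, $F:=(\delta L/M)^{1/2}$, and $\varphi_j:=F(1-j/L)^2$ for $0\le j\le L$. For $k=1,2$ define $\ell_k\in\mathbb R^L$ by
$$\ell_k\cdot x:=\sum_{0\le j<L,\ j\equiv k\ (\mathrm{mod}\ 2)}\varphi_j\,(x_j-x_{j+1}),\qquad x_0:=0.\tag{4.1}$$
The components of $\ell_k$ have modulus at most $F$, and $-(\ell_1+\ell_2)_j=\varphi_{j-1}-\varphi_j$. Put
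$$u_k:=-\ell_1-\ell_2-L^{-2}\ell_k,\qquad D:=\Big\{x\in\mathbb R^L:\frac{3F}{LM}\ge x_1\ge\dots\ge x_L\ge0\Big\}.$$
The second differences of $\varphi$ equal $2F/L^2$, while $\varphi_{L-1}=F/L^2$ and $\varphi_0-\varphi_1\le2F/L$. Hence $u_k/M\in D$. From (4.1),
$$|\ell_k\cdot x|\le Fx_1\le3\delta/M^2\quad(x\in D),\qquad|\ell_k\cdot u_k|\le3\delta/M.\tag{4.2}$$

### 4.2. The sets and the solution

Let $Z:=\mathbb R^3\times(\mathbb R^L)^M$, with points $z=(p,y_1,y_2,x^1,\dots,x^M)$. The variable $p$ is the clock. Let $\gamma:=(1,1,1,0,\dots,0)$. For $0\le s\le1/12$ let $\omega_k(s)$ be the larger root of
$$(1+L^{-2})\,\omega^2-\omega=s\big(1-(2+L^{-2})s\big)+\ell_k\cdot u_k.\tag{4.3}$$
The root formula gives $1/3\le\omega_k\le2$ and $|\omega_k'|\le2$. Hence $(s/\omega_k(s))'\ge1/4$.

For $i=1,\dots,M$ put $s_i:=i/(12M)$. Let $\nu_{k,i}\in Z$ have the components $p=s_i$, $y_k=\omega_k(s_i)$ and $x^i=\ell_k$, all others being zero. Define paths $z,\xi_1,\xi_2$ in $Z$, starting at $0$, by
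$$\dot z=\gamma-\nu_{1,i}-\nu_{2,i},\qquad\dot\xi_k=-\nu_{k,i}/L\qquad\text{on }I_i:=[(i-1)/M,\,i/M].\tag{4.4}$$
Let $z_k:=z+\xi_k/L$. Its clock $p_k$ has speed at least $1/2$. Its block $x^i$ moves only during $I_i$, with velocity $u_k$, and so stays in $D$. Equation (4.3) says that $\nu_{k,i}\cdot\dot z_k=0$ on $I_i$. Define
$$g_{k,i}(\zeta):=\frac{\nu_{k,i}\cdot(\zeta-z_k(i/M))}{\omega_k(s_i)},\qquad Q_k:=\{\zeta\in Z:\ x^i\in D,\ g_{k,i}(\zeta)\le0\text{ for all }i\}.$$

**Lemma 4.1.** *For $t\in I_i$ we have $z_k(t)\in Q_k$, and $\nu_{k,i}$ is an outer normal to $Q_k$ at this point. At any point of $Q_k$, at most two of the functions $g_{k,1},\dots,g_{k,M}$ vanish.*

*Proof.* The affine function $\Delta_i:=g_{k,i+1}-g_{k,i}$ vanishes at $z_k(i/M)$ and does not depend on $y_1,y_2$. Its coefficient of $p$ is at least $1/(48M)$. By (4.2),
$$\tfrac d{dt}\Delta_i(z_k(t))\ge\frac1{96M}-\frac{9\delta}M>0.$$
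So $\Delta_i(z_k(t))$ has the sign of $t-i/M$. For $t\in I_i$, the largest of the numbers $g_{k,j}(z_k(t))$ is therefore $g_{k,i}(z_k(t))=0$. This proves the first claim.

At any point of $Q_k$, the chain variables contribute at most $36\delta/M^2<1/(192M^2)$ in modulus to $\Delta_i$. Thus $\Delta_i$ has the strict sign of $p-p_k(i/M)$ unless $|p-p_k(i/M)|<1/(4M)$. The exception occurs for at most one $i$. Hence $i\mapsto g_{k,i}$ attains its maximum at most twice. □

In $Z^3$ put
$$C_k:=\{(\zeta,\zeta_1,\zeta_2):\zeta+\zeta_k/L\in Q_k\}.$$
Let $\iota_1\nu:=(\nu,\nu/L,0)$ and $\iota_2\nu:=(\nu,0,\nu/L)$. Condition (2.3) holds with $Y_k=\iota_kZ$ and the constant $L^2+1$.

Let $w:=(z,\xi_1,\xi_2)$ and $g:=-(\gamma,0,0)$. By Lemma 4.1, $\iota_k\nu_{k,i}$ is an outer normal to $C_k$ at $w(t)$ for $t\in I_i$. By (4.4), $\sigma(t):=w(t)+tg$ satisfies $-\dot\sigma=\iota_1\nu_{1,i}+\iota_2\nu_{2,i}$, so it is the solution. The same normality relations give
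$$R_t(\rho_1,c)\le(\iota_2\nu_{2,i},\rho_1-\rho_2),\qquad\|\iota_2\nu_{2,i}\|^2\le9+2\delta L^2/M.$$
After the sets and $g$ are scaled by $1/2$, the conditions of $\mathcal P(\Lambda,\kappa)$ therefore hold, provided that
$$L\le\min\{\sqrt{\kappa-1},\ \Lambda\sqrt M\}.\tag{4.5}$$
The scaling only halves the error, and we suppress it below.

### 4.3. The information in one projection

For $\mathbf n\in\{0,\dots,L\}^M$ let $Z_{\mathbf n}\subset Z$ be the subspace on which $x^i_j=0$ for all $j>n_i$. Write $|\mathbf n|:=\sum_in_i$.

**Lemma 4.2.** *If $q\in Z_{\mathbf n}^3$, then $\operatorname{proj}_{C_k}q\in Z_{\mathbf n'}^3$ for some $\mathbf n'\ge\mathbf n$ with $|\mathbf n'|\le|\mathbf n|+2$.*

*Proof.* Let $\zeta:=\iota_k^*q\in Z_{\mathbf n}$ and $\hat\zeta:=\operatorname{proj}_{Q_k}\zeta$. Then
$$\operatorname{proj}_{C_k}q=q-\iota_k(\zeta-\hat\zeta)/(1+L^{-2}),$$
so it suffices to consider $\hat\zeta$.

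Suppose that $g_{k,i}(\hat\zeta)<0$. We may multiply the entries $\hat x^i_j$, $j>n_i$, by a factor slightly below one without leaving $Q_k$. By minimality of the distance, these entries vanish.

For the at most two remaining indices $i$, choose $n\in\{n_i,n_i+1\}$ with $n\not\equiv k\pmod2$. Replacing $\hat x^i_j$ by zero for $j>n$ preserves membership in $D$. It removes only non-negative terms from (4.1), so the point stays in $Q_k$. Hence these entries vanish as well. □

Now fix a method with $N$ calls. For a linear isometry $W:Z^3\to\ell^2$, consider the sets $\{q:W^*q\in C_k\}$ and the load $tWg$. This problem has the solution $W\sigma$ and the same constants in (2.2) and (2.3). Its projections are
$$q\mapsto q+W(\operatorname{proj}_{C_k}W^*q-W^*q).$$

We construct $W$ while the method runs. Initially it is fixed on $Z_{\mathbf 0}^3$, which determines $Wg$. The image of each further coordinate vector will be chosen orthogonal to all queries made up to that moment. Thus, if $W$ is fixed on $Z_{\mathbf n}^3$, then for the current query $q$ the vector $W^*q$ is already determined and lies in $Z_{\mathbf n}^3$. By Lemma 4.2, the query can be answered once $W$ is extended to $Z_{\mathbf n'}^3$. After $N$ calls we have $|\mathbf n|\le2N$. We choose the remaining images orthogonal to all queries and to the output.

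By (4.4), the chain entries of $z(1)$ are $(\varphi_{j-1}-\varphi_j)/M$. This is at least $F/(LM)$ for $j\le(L+1)/2$, that is, for at least $LM/2$ entries. If $LM\ge8N$, the output is orthogonal to at least $LM/4$ of the corresponding directions. Its squared error is then at least
$$\frac{LM}4\cdot\frac{F^2}{L^2M^2}=\frac{\delta}{4M^2}.$$
Take $M:=\lceil24/\epsilon\rceil$, and let $L$ be the largest integer satisfying (4.5). Then
$$LM\ge\tfrac12\min\{M\sqrt{\kappa/2},\ \Lambda M^{3/2}\}\ge8N,\qquad 1/M\ge\epsilon/25.$$
This completes the proof of Theorem 2.3. □

## 5. Elastoplasticity

We use the small-strain model of [Ca, §4] for a clamped body which occupies a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d=2,3$. In the *continuous case* the displacements belong to $V=H_0^1(\Omega)^d$ and the stresses to $L^2$. In the *discrete case*, $V$ consists of the continuous piecewise affine fields on a shape-regular triangulation which vanish on $\partial\Omega$, and the stresses and hardening variables are piecewise constant. We write $\epsilon(w)$ for the symmetric gradient.

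The space $\mathcal H$ consists of the generalized stresses $\boldsymbol\sigma=(\sigma,\alpha)$, with
$$\|\boldsymbol\sigma\|^2=\int_\Omega(\mathbb A\sigma:\sigma+|\alpha|^2)\,dx.$$
Here $\mathbb A=\mathbb C^{-1}$ is the constant, positive definite compliance tensor. Given a yield stress $\sigma_y>0$ and a hardening parameter $H\ge0$, we call $\boldsymbol\sigma$ *admissible* if, almost everywhere,
$$|\operatorname{dev}(\sigma-H\alpha)|\le\sigma_y\qquad\text{(kinematic hardening)},$$
or, with scalar $\alpha$,
$$\alpha\ge0,\quad|\operatorname{dev}\sigma|\le\sigma_y(1+H\alpha)\qquad\text{(isotropic hardening)}.$$
The set $K(c)$ consists of the admissible fields with
$$\int_\Omega\sigma:\epsilon(w)\,dx=\langle w,c\rangle\qquad(w\in V).\tag{5.1}$$
The sweeping process for $K(b(t))$ is the stress formulation of the Prandtl–Reuss evolution, cf. [J]. The case $H=0$ is perfect plasticity.

Let $B=L^d(\Omega)^d$. The *safe-load condition* requires $\varsigma>0$ and symmetric fields $\pi_t$, bounded in $L^2$ uniformly in $t\in[0,T]$, with
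$$\operatorname{div}\pi_t+b(t)=0,\qquad|\operatorname{dev}\pi_t|\le\sigma_y-\varsigma.\tag{5.2}$$

We shall use the following consequence of the Hahn–Banach theorem. If a linear functional $\mathcal F$ on $V$ satisfies $|\mathcal F(w)|\le\zeta\|\epsilon(w)\|_{L^1}$, then there is a symmetric field $z$ with
$$\mathcal F(w)=\int_\Omega z:\epsilon(w)\,dx\quad(w\in V),\qquad|z|\le\zeta.\tag{5.3}$$
In the discrete case we replace $z$ and $\pi_t$ by their elementwise means. By the inequality $\|w\|_{L^{d/(d-1)}}\le C_S\|\epsilon(w)\|_{L^1}$ of Strauss [St], (5.3) applies to every $c\in B$ with $\zeta=C_S\|c\|$.

The next lemma is the classical safe-load estimate, in the form that we need.

**Lemma 5.1.** *Let $b\in W^{2,1}(0,T;B)$ satisfy $b(0)=0$ and (5.2). Then (2.1) has a solution, and $\|\boldsymbol\sigma\|$, $\|\dot{\boldsymbol\sigma}\|$ and $\|v\|_{B^*}$ are bounded independently of $t$, of $H\ge0$ and of the mesh. If $H>0$, a solution also exists for $B=V^*$, without (5.2).*

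*Proof.* We first show that
$$\operatorname{dist}(\boldsymbol\rho,K(b(t)))\le C'\|c-b(t)\|\qquad(\boldsymbol\rho=(\rho,\xi)\in K(c)),\tag{5.4}$$
where $C'$ may depend on $H$ and the mesh. Let $z$ represent $b(t)-c$ as in (5.3).

If $H>0$, add $z$ to $\rho$, and add $z/H$ or $|z|/(H\sigma_y)$, respectively, to $\xi$. Only the $L^2$ norm of $z$ matters here, so this also works for $B=V^*$.

If $H=0$, the field $\pi_t-\rho-z$ is self-equilibrated and its deviator is bounded by $2\sigma_y+\zeta$. Let $y$ be its component orthogonal to the self-equilibrated hydrostatic fields. Then $\|y\|_{L^2}\le C(2\sigma_y+\zeta)$, because the divergence has a bounded right inverse on functions of mean zero [G, §III.3], or by finite dimensionality. With $s:=\zeta/(\zeta+\varsigma)$, the field $(\rho+z+sy,\xi)$ lies in $K(b(t))$. This proves (5.4).

By (5.4), $t\mapsto K(b(t))$ is Lipschitz continuous in the Hausdorff distance. So the sweeping process has a Lipschitz solution [M]. Again by (5.4),
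$$-(\dot{\boldsymbol\sigma},\boldsymbol\rho-\boldsymbol\sigma)\le C'\|\dot{\boldsymbol\sigma}\|\,\|c-b(t)\|\qquad(\boldsymbol\rho\in K(c)).$$
The minimax theorem yields $v(t)$ with (2.1) and $\|v(t)\|\le C'\|\dot{\boldsymbol\sigma}(t)\|$. We take a measurable selection.

The function $r\mapsto R_t(\boldsymbol\sigma(r),b(r))$ is maximal at $r=t$. Hence $\|\dot{\boldsymbol\sigma}\|^2=\langle v,\dot b\rangle\le\beta\|v\|$. Next let $\|c\|\le\varsigma/C_S$, let $z$ represent $c$, and test (2.1) with $(\pi_t+z,0)\in K(b(t)+c)$. This gives
$$\|v\|\le C(1+\|\boldsymbol\sigma\|)\|\dot{\boldsymbol\sigma}\|,$$
with $C$ independent of $H$ and the mesh. Thus $\|\dot{\boldsymbol\sigma}\|\le C\beta(1+\|\boldsymbol\sigma\|)$, and Gronwall's lemma gives all three bounds. □

## 6. Domain decomposition in plasticity

### 6.1. Overlapping subdomains, with or without hardening

Let $\Omega_1,\dots,\Omega_J\subset\Omega$ be open. We assume that they overlap, in the sense that there are $\Theta_j\in C_c^\infty(\mathbb R^d;[0,1])$ with $\max_j\Theta_j=1$ on $\Omega$ and $\Theta_j=0$ near $\overline{\Omega\setminus\Omega_j}$. In the discrete case the $\Omega_j$ are unions of elements.

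Let $K^j(c)$ be the set of admissible fields on $\Omega_j$ which satisfy (5.1) for all $w\in V$ vanishing outside $\Omega_j$. Projecting onto $K^j(c)$ means solving one elastoplastic increment on the clamped subdomain. Algorithm 2.1 can be applied in two ways.

*Multiplicative method, $J=2$.* Let $K_j(c):=\{\boldsymbol\rho\in\mathcal H:\boldsymbol\rho|_{\Omega_j}\in K^j(c)\}$.

*Parallel method, any $J$.* Replace $\mathcal H$ by the product of the spaces of fields on the $\Omega_j$, with the weight $1/\#\{j:x\in\Omega_j\}$ in each integral. Restriction embeds $\mathcal H$ isometrically. Let $K_1(c)$ be its image, and let $K_2(c):=\prod_jK^j(c)$. The first projection is pointwise averaging. The second consists of $J$ independent subdomain problems with the weighted norm.

In both cases $K_1(c)\cap K_2(c)=K(c)$, by a partition of unity.

**Theorem 6.1.** *Let $b\in W^{2,1}(0,T;L^d(\Omega)^d)$ satisfy $b(0)=0$ and (5.2). Run either method with $N\ge3$ steps, $m=\lceil N^{1/3}\rceil$ and $\theta=1-1/m$.*

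(a) *If $d=2$, then in the continuous and in the discrete case*
$$\max_n\|\boldsymbol\sigma_n-\boldsymbol\sigma(t_n)\|\le CN^{-2/3},$$
*with $C$ independent of $N$, of $H\ge0$ and of the mesh size.*

(b) *Let $d=3$ and $H=0$, and let each $\Omega_i\cap\Omega_j$ be a finite union of Lipschitz domains. In the continuous case the error is at most $CN^{-2/3}\log N$, with $C$ independent of $N$.*

*Proof.* By Lemma 5.1, $S\le C$. It remains to verify (2.2).

Let $\boldsymbol\rho_k\in K_k(c)$ for $k=1,2$, and put $\delta:=\|\boldsymbol\rho_1-\boldsymbol\rho_2\|$. Define $\boldsymbol\rho^j=(\rho^j,\xi^j)\in K^j(c)$ as $\boldsymbol\rho_j|_{\Omega_j}$ in the multiplicative method, and as the $j$th component of $\boldsymbol\rho_2$ in the parallel method. Put
$$\mathcal D(x):=\max\{|\rho^i(x)-\rho^j(x)|:x\in\Omega_i\cap\Omega_j\},$$
extended by zero outside $\Omega$. Then $\|\mathcal D\|_{L^2}\le C\delta$.

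*Gluing.* Let $\gamma_j:=g_j\circ\Theta_j$, where the Lipschitz functions $g_j:[0,1]\to[0,1]$ with $g_j(0)=0$ and $g_j(1)=1$ will be chosen below. The functions $\omega_j:=\gamma_j\prod_{i<j}(1-\gamma_i)$ form a partition of unity on $\Omega$. Set
$$\boldsymbol\rho=(\rho,\xi):=\sum_j\omega_j\boldsymbol\rho^j,$$
using the elementwise means $\bar\omega_j$ in the discrete case. The yield condition is pointwise and convex, so $\boldsymbol\rho$ is admissible. Moreover $\|\boldsymbol\rho-\boldsymbol\rho_1\|\le C\delta$.

Let $\zeta$ be the norm of the residual
$$\mathcal F(w):=\langle w,c\rangle-\int_\Omega\rho:\epsilon(w)\,dx$$
with respect to $\|\epsilon(w)\|_{L^1}$. We show below that it is finite. With $z$ from (5.3) and $s:=\zeta/(\zeta+\varsigma)$,
$$(1-s)(\rho+z,\xi)+s(\pi_t,0)\in K\big((1-s)c+sb(t)\big).$$
Since $R_t$ is affine, (2.1) gives
$$R_t((\rho+z,\xi),c)\le\frac\zeta\varsigma\,\big|R_t((\pi_t,0),b(t))\big|.$$
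By Lemma 5.1 we conclude that
$$R_t(\boldsymbol\rho_1,c)\le C(\delta+\zeta).\tag{6.1}$$

In the continuous case, test the $j$th local equilibrium with $\omega_jw$. This gives $\mathcal F(w)=\sum_j\int(\rho^j\nabla\omega_j)\cdot w\,dx$. Since $\sum_j\nabla\omega_j=0$,
$$|\mathcal F(w)|\le J\sum_j\int_\Omega\mathcal D\,|\nabla\gamma_j|\,|w|\,dx.\tag{6.2}$$

(a) Take $g_j(s)=s$. Then (6.2) gives $|\mathcal F(w)|\le C\|\mathcal D\|_{L^2}\|w\|_{L^2}$.

In the discrete case, test with the nodal interpolant $\mathcal I(\omega_jw)$ instead. Summing over the elements $E$, we get
$$\mathcal F(w)=\sum_E\sum_j\int_E\rho^j:\epsilon\big(\mathcal I((\omega_j-\bar\omega_j)w)\big)\,dx.$$
The strains in this formula add up to zero over $j$, and the $j$th one vanishes outside $\Omega_j$. By an inverse estimate, their $L^2(E)$ norms are at most $C\|\nabla\omega_j\|_\infty\|w\|_{L^2(E)}$. So the same bound on $\mathcal F$ holds.

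For $d=2$, Strauss's inequality now gives $\zeta\le C\delta$. By (6.1), condition (2.2) holds with $\Lambda=C$ and $\eta=0$, and Theorem 2.1(a) applies.

(b) For $d=3$ the strain in $L^1$ controls $w$ only in $L^{3/2}$. We gain a dimension by adapting the cut-off function to $\mathcal D$, a device used in regularity theory by Bella and Schäffner [BS].

By Sard's theorem there is a compact interval $A_j\subset(0,1)$ of regular values of $\Theta_j$. The surfaces $\Gamma_s:=\{\Theta_j=s\}$, $s\in A_j$, meet every ball of radius $r$ in area at most $Cr^2$. Fix $p\in(2,3]$. By the coarea formula and Chebyshev's inequality,
$$\|\mathcal D\|_{L^p(\Gamma_s)}\le C\|\mathcal D\|_{L^p}$$
for all $s$ in a set $A_j'\subset A_j$ with $|A_j'|\ge|A_j|/2$. Choose $g_j(s):=|A_j'\cap[0,s]|/|A_j'|$.

The norm of $|x-\cdot|^{-2}$ in $L^{p/(p-1)}(\Gamma_s)$ is at most
$$C\operatorname{dist}(x,\Gamma_s)^{-2/p}\le C|s-\Theta_j(x)|^{-2/p}.$$
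The coarea formula and Hölder's inequality therefore give, for every $x$,
$$\int\frac{\mathcal D(y)|\nabla\gamma_j(y)|}{|x-y|^2}\,dy\le C\|\mathcal D\|_{L^p}\int_0^1|s-\Theta_j(x)|^{-2/p}\,ds\le\frac C{p-2}\|\mathcal D\|_{L^p}.$$
The identity $\Delta w=2\operatorname{div}\epsilon(w)-\nabla\operatorname{tr}\epsilon(w)$ implies $|w(y)|\le C\int|\epsilon(w)(x)|\,|x-y|^{-2}\,dx$. With (6.2) and Fubini's theorem we obtain
$$\zeta\le\frac{C}{p-2}\|\mathcal D\|_{L^p}.$$

On $\Omega_i\cap\Omega_j$ the field $q:=\rho^i-\rho^j$ is divergence free, and $|\operatorname{dev}q|\le2\sigma_y$. Bogovskii's right inverse of the divergence is bounded uniformly for exponents in $[3/2,2]$ [G, §III.3]. By duality and interpolation,
$$\|q\|_{L^p}\le C(\|\operatorname{dev}q\|_{L^p}+\|q\|_{L^2})\le C(\delta^{2/p}+\delta).$$
Take $p:=2+1/\log N$. Distinguishing the cases $\delta\ge N^{-2}$ and $\delta<N^{-2}$ shows that $\delta^{2/p}\le3(\delta+N^{-2})$. Hence (2.2) holds with $\Lambda=C\log N$ and $\eta=CN^{-2}\log N$, and Theorem 2.1(a) applies. □

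### 6.2. First order with hardening

Now let $H>0$, $B=V^*$ and $m=1$. No safe load is needed.

**Theorem 6.2.** *Let $b\in W^{2,1}(0,T;H^{-1}(\Omega)^d)$ with $b(0)=0$. Each of the following methods satisfies $\max_n\|\boldsymbol\sigma_n-\boldsymbol\sigma(t_n)\|\le C\tau$, where $C$ depends on $H$ but not on $N$ or the mesh.*

(a) *For either hardening law, take one of the Schwarz methods of [Ca, §5], with contraction number $q<1$. In each step, start from the previous increment and perform $k$ sweeps, where $q^k\le1/16$.*

(b) *For kinematic hardening, use Algorithm 2.1 with $\theta=1$, where $K_1(c)$ is given by (5.1) and $K_2(c)$ by admissibility. Each step consists of one linear elastic solve and one return mapping.*

*Proof.* (a) Write $e=\boldsymbol\sigma_{n-1}-(\sigma,\alpha)$, and let $p:=\epsilon(u)-\mathbb A(\sigma-\sigma_{n-1})$ be the plastic strain increment. Pointwise maximization shows that $\psi(e,u)$ is finite precisely when $\operatorname{tr}p=0$ and
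$$\alpha-\alpha_{n-1}=Hp\qquad\text{or}\qquad\alpha-\alpha_{n-1}\ge H\sigma_y|p|,$$
respectively. In that case $\psi=\int_\Omega\sigma_y|p|\,dx$. These relations and Korn's inequality give $\|u\|_V\le C_0\|e\|$.

Thus $f_n$ is the functional of Problem (M) in [Ca], written in increments. In the isotropic case the minimum in $\alpha$ is attained with equality, and the iterates are formed with equality as well. By [Ca, (3.8)], each sweep multiplies $f_n-\min f_n$ by a factor of at most $q$, where $q$ is independent of the mesh and of the previous state. Hence (2.6) holds and Theorem 2.2 applies.

(b) Take $Y_1=\{(\mathbb C\epsilon(w),0):w\in V\}$ and $Y_2=\{(\mathbb Cp,-Hp):\operatorname{tr}p=0\}$. Then
$$\|y_1+y_2\|^2\ge H^2\|p\|_{L^2}^2\ge\|y_2\|^2/\kappa,\qquad\kappa:=1+|\mathbb C|/H^2.$$
This bounds the angle between $Y_1$ and $Y_2$ from below, so the same estimate holds for $y_1$. Hence (2.3) holds and Theorem 2.1(b) applies. □

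### 6.3. Remarks

In the discrete case, the errors above are measured against the time-continuous evolution on the same mesh. The spatial error is a separate question. The constants in Theorem 6.1 depend on the subdomains and their overlap, since no coarse space is used. We have not proved a mesh-independent version of Theorem 6.1(b).

Theorem 2.3 concerns deterministic methods on the abstract class $\mathcal P(\Lambda,\kappa)$. It does not assert that the order $2/3$ is attained for a particular body. It shows that a better order cannot follow from (2.2) and access to the two projections alone.
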